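# Minimax Optimal Model Selection with Right Censored Outcomes without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation with inverse probability of censoring weights is asymptotically as good as an oracle if the probability of complete follow-up is bounded away from zero and is estimated fast enough. We remove this positivity assumption and determine what must replace it. The setting allows any bounded loss and censoring that depends on time-dependent covariates. We trim the weights by comparing them with the weights that subjects carried earlier in their follow-up. The resulting selector satisfies a finite sample oracle inequality for every distribution of the follow-up probability, including those with an atom at zero. It needs no knowledge of that distribution or of the accuracy of the censoring estimator. A lower bound shows that the remainder has the minimax order, with no logarithmic gap. This gives a condition for asymptotic optimality that is sufficient and, in the worst case, necessary. For squared error we also obtain the optimal rate of aggregation. Finally, we show that such adaptation is impossible if the censoring estimator is required to be accurate only at the failure time.

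## 1 Introduction

Prognostic studies usually produce many candidate predictors of survival, and one of them has to be chosen from incomplete follow-up. A standard method is to cross-validate an inverse probability of censoring weighted (IPCW) loss (Robins and Rotnitzky 1992). Its theory rests on *positivity*: every subject must have probability at least $\delta>0$ of being followed until failure. This fails already for independent exponential survival and censoring times. It also fails when a marker measured during follow-up can make dropout almost certain.

In this paper we determine how well one can select without positivity. We summarize the effect of censoring by one number $\rho$, which is of the order of

$$\inf_{0<\delta\le1}\Big\{\Pr(\pi<\delta)+\frac{\log K}{m\delta}+\frac{\varepsilon^2}{\delta^2}\Big\}.$$

Here $\pi$ is a subject's probability of complete follow-up, $K$ is the number of predictors, $m$ is the validation sample size, and $\varepsilon$ is an $L_2$ error of the censoring estimator. For quadratic losses, asymptotic equivalence with the oracle can be guaranteed exactly when $\rho$ is negligible relative to the oracle's excess risk. We also find the minimax order of the gap to the oracle, for quadratic and for general losses.

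### 1.1 Oracle inequalities with right censored data

Our starting point is Theorem 1 of Keleş, van der Laan and Dudoit (2003), hereafter KLD. It proves asymptotic optimality of the IPCW selector under positivity and rate conditions with polynomial slack.

Van der Laan and Dudoit (2003) give finite sample inequalities, also for doubly robust losses, with a remainder of order $\log K/m$ plus nuisance terms. Lan and Syrgkanis (2024) obtain leading constant one by Q-aggregation, with a remainder of order $\log K/m$ plus the mean squared conditional bias of a pseudo-outcome. These are the closest results to ours. Both assume a bounded observed data loss, which for inverse weighting amounts to positivity. Van der Vaart, Dudoit and van der Laan (2006) allow unbounded losses under moment conditions, without an estimated nuisance parameter.

For baseline covariates, Ausset, Clémençon and Portier (2022) study IPCW risk minimization. Munch and Gerds (2024) give an oracle inequality for a risk defined on the observed data.

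Under positivity our bounds reduce to the familiar orders. The contribution is the sharp result for arbitrary censoring.

### 1.2 Inverse weighting without positivity

For a scalar mean or treatment effect, small observation probabilities are known to slow down estimation (Khan and Tamer 2010; Ma and Wang 2020). Wang, Agarwal and Dudík (2017) and Mou et al. (2023) give lower bounds that depend on the propensity score. Data-driven truncation is studied by Su, Srinath and Krishnamurthy (2020), Dorn (2025) and Xu, Gruber and van der Laan (2026). L. van der Laan et al. (2024) stabilize weights by calibrating them within level sets of the fitted propensity.

In those problems the fitted probability is observed for every subject. Under right censoring it depends on the failure time and the covariate path, so it is itself censored. We use instead the time at which the fitted censoring curve first crosses a given level. Weighting an event at the time it becomes known is an old device (Zhao and Tsiatis 1997; Graf et al. 1999). To our knowledge its use for adaptive trimming is new.

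### 1.3 Outline of the paper

Section 2 defines the selector. Section 3 states the oracle inequality, its consequences and the lower bounds. Section 4 works out examples. Section 5 contains the proofs, and Section 6 discusses the scope of the results.

## 2 Model selection with right censored data

**Data structure and model.** The full data $X=\bar X(T)\sim F$ consist of a covariate process up to the survival time $T$. The baseline covariates are denoted by $W$. With censoring time $C$ and $\Delta=I(C\ge T)$, we observe $n$ independent copies of
$$Y=(T\wedge C,\ \Delta,\ \bar X(T\wedge C))\sim P.$$
Put
$$\bar G(t\mid X)=\Pr(C\ge t\mid X),\qquad \pi=\bar G(T\mid X).$$
We assume coarsening at random (CAR): for $t<T$, $\Pr(C>t\mid X)$ depends only on $\bar X(t)$. The distribution of $\pi$ on $[0,1]$ is unrestricted. We write $Ff$ and $Pf$ for integrals.

**Parameter of interest.** Given a loss $L(X,\psi)$, the parameter $\psi_0$ minimizes $FL(\cdot,\psi)$ over the parameter space. The minimum is $\theta_{opt}$. Examples are squared or absolute error for an outcome $Z=Z(X)$, and the negative log-likelihood.

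**Sample splitting.** A random vector $S_n\in\{0,1\}^n$, independent of the data, assigns $m=np$ observations to the validation sample. Its distribution is otherwise arbitrary. We write $E_{S_n}$ for the average over splits and $P_m$ for the empirical distribution of the validation sample.

Each training sample yields predictors $\psi_1,\dots,\psi_K$, with $K\ge2$, and an estimate $\hat G(t\mid X)$ of $\bar G(t\mid X)$. We suppress their dependence on the split. The curve $\hat G(\cdot\mid X)$ is $[0,1]$-valued, nonincreasing and left continuous, and it starts at 1. For $t<T$, $\hat G(t+\mid X)$ depends only on $\bar X(t)$. Let $\hat\pi=\hat G(T\mid X)$.

**Risk estimation with the observed data.** For $j=0,1,\dots$ let
$$\tau_j=\inf\{t<T:\hat G(t+\mid X)\le2^{-j}\}\wedge T .$$
Left continuity gives $\hat G(\tau_j\mid X)\ge2^{-j}$. Define
$$a_j=P_m\frac{\Delta\, I(2^{-j-1}<\hat\pi\le2^{-j})}{\hat\pi},\qquad b_j=P_m\frac{I(\hat\pi\le2^{-j},\ C\ge\tau_j)}{\hat G(\tau_j\mid X)} .$$
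Both can be computed from the observed data. For a censored subject, the event in $b_j$ is $\{\hat G(C+\mid X)\le2^{-j}\}$.

The quantities $\sum_{j\ge l}a_j$ and $b_l$ are two estimates of $F(\hat\pi\le2^{-l})$. The second uses no weight above $2^l$, and we let it cap the first. Fix $A\ge2$ and define recursively
$$\hat a_j=\min\Big\{a_j,\ \min_{0\le l\le j}\Big(8A\,b_l-\sum_{i=l}^{j-1}\hat a_i\Big)\Big\}. \tag{1}$$
An uncensored validation subject with $2^{-j-1}<\hat\pi\le2^{-j}$ receives weight $\hat w=(\hat a_j/a_j)/\hat\pi$. All other subjects receive weight zero. The criterion and the selector are
$$\hat\theta(k)=E_{S_n}P_m[\hat w\,L(\cdot,\psi_k)],\qquad \hat k\in\arg\min_k\hat\theta(k).$$

One may take $A=2$, and there is no other tuning parameter. If every uncensored subject has $\hat\pi\ge1/(8A)$, then $\sum_{j\ge l}a_j\le8Ab_l$ for all $l$. Nothing is then trimmed, and $\hat k$ is the selector of KLD.

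**Benchmark for $\hat k$.** Let
$$\tilde\theta(k)=E_{S_n}FL(\cdot,\psi_k),\qquad \tilde k\in\arg\min_k\tilde\theta(k),\qquad r_n=\tilde\theta(\tilde k)-\theta_{opt}.$$
We call $\tilde\theta(\hat k)-\tilde\theta(\tilde k)$ the *regret*. These risks refer to the whole population, so trimming does not change the target.

## 3 Asymptotic optimality result

We keep the two assumptions of KLD on the loss. The first bounds the excess loss. The second, used only where stated, defines *quadratic* losses. For a constant $M$, all $k$, and almost every training sample:

**(A.1)** $\ |L(X,\psi_k)-L(X,\psi_0)|\le M$, $F$-almost surely.

**(A.2)** $\ F[L(\cdot,\psi_k)-L(\cdot,\psi_0)]^2\le M\,F[L(\cdot,\psi_k)-L(\cdot,\psi_0)]$.

Their assumptions (A.3)–(A.5) impose positivity and rates for the oracle and for $\hat G$. We drop them. The bound depends instead on the following two ingredients.

**The error of $\hat G$.** For $\gamma\in[1,2]$ let
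$$d(y,y')=\frac{(y-y')^2}{(y\vee y')^{2-\gamma}},\qquad d(0,0)=0 .$$
The choice $\gamma=2$ is the squared error used by KLD. For $\gamma=1$, $d$ is within a factor 4 of $(\sqrt y-\sqrt{y'})^2$.

Call a time $t<T$ *gross* if one of $\bar G(t\mid X)$ and $\hat G(t\mid X)$ exceeds $A$ times the other. Put
$$e(X)=\sup\{d(\bar G(t\mid X),\hat G(t\mid X)):\ t=T\text{ or }t\text{ is gross}\},\qquad \varepsilon_n^2=E_{S_n}Fe .$$
Errors before $T$ therefore count only when they exceed a factor $A$. We call $\{E_{S_n}F\,d(\pi,\hat\pi)\}^{1/2}$ the *terminal error*. Proposition 1 shows that it cannot replace $\varepsilon_n$ in general.

**The rate.** Let $q(u)=\sup\{\delta\in[0,1]:F(\pi<\delta)\le u\}$, $0<u<1$, be the right continuous quantile function of $\pi$. For deterministic $\varepsilon>0$ and $x\ge1$, set
$$\lambda=\frac{\log K+x}{m},\qquad g(u)=\frac{\lambda}{q(u)}+\frac{\varepsilon^2}{q(u)^\gamma},$$
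with $g=\infty$ where $q=0$. Define
$$\rho=\sup_{0<u<1}\{u\wedge g(u)\},\qquad H(v)=\Big\{\int_0^v\big(\rho\wedge g(u)\big)\,du\Big\}^{1/2},\quad \rho\le v\le1 . \tag{2}$$
Lemma 1 shows that
$$\rho=H(\rho)\le H(v)\le\sqrt{\rho v}\le v, \tag{3}$$
and, when $\rho<1$, that
$$\rho\ \le\ \inf_{0<\delta\le1}\Big\{F(\pi<\delta)+\frac\lambda\delta+\frac{\varepsilon^2}{\delta^\gamma}\Big\}\ \le\ 2\rho . \tag{4}$$

Throughout, $c$ denotes a universal constant whose value may change from line to line.

**Theorem 1.** *Assume (A.1), and fix $\gamma\in[1,2]$, $\varepsilon>0$ and $x\ge1$.*

*(i) If (A.2) holds, then for each $v\in[\rho,1]$, with probability at least $1-2e^{-x}$,*
$$\tilde\theta(\hat k)-\tilde\theta(\tilde k)\le\frac{H(v)}{v}\,r_n+cM\Big(1+\frac{\varepsilon_n^2}{\varepsilon^2}\Big)\{H(v)+A^2\rho\}. \tag{5}$$

*(ii) Whether or not (A.2) holds, with probability at least $1-2e^{-x}$,*
$$\tilde\theta(\hat k)-\tilde\theta(\tilde k)\le cM\Big(1+\frac{\varepsilon_n^2}{\varepsilon^2}\Big)\{H(1)+A^2\rho\}. \tag{6}$$

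The selector uses none of $q,\gamma,\varepsilon,x,v,M$. Suppose $\varepsilon_n\le\varepsilon$ and $r_n\le Mr$ for some $r\in[0,1]$. Taking $v=r\vee\rho$, the regret is at most $cA^2M\,H(r\vee\rho)$ for quadratic losses and $cA^2M\,H(1)$ for general losses.

**Corollary 1.** *Assume (A.1) with fixed $M$; all other quantities may depend on $n$. Suppose $\varepsilon_n=O_P(\varepsilon(n))$ for a positive deterministic sequence. Compute $\rho_n$ and $H_n$ with $\varepsilon=\varepsilon(n)$ and $x=1$. Suppose that either*

*(i) (A.2) holds and $A^2\rho_n/r_n\to0$ in probability, or*

*(ii) $\{H_n(1)+A^2\rho_n\}/r_n\to0$ in probability.*

*Then*
$$\frac{\tilde\theta(\hat k)-\theta_{opt}}{\tilde\theta(\tilde k)-\theta_{opt}}\to1\quad\text{in probability.} \tag{7}$$

**Relation to the theorem of KLD.** Suppose $\pi>\delta$, and take $\gamma=2$ and a fixed $A\ge2/\delta$. At a gross time we must have $\hat G<\bar G/A\le\delta/2$, and hence $\hat\pi<\delta/2$. It follows that $e\le4(\pi-\hat\pi)^2/\delta^2$. So $\varepsilon_n$ is at most $2/\delta$ times the terminal error, which is the quantity in their (A.5).

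Their conditions make the terminal error and $\log K/\sqrt m$ of order $\kappa_n=R(n)^{-1/2}m^{-\mu}$, where $r_n=O_P(1/R(n))$ and $\mu>0$. Thus $\rho_n=O(\kappa_n^2)$ and $H_n(1)=O(\kappa_n)$. They further require $m^\mu\kappa_n^2=o_P(r_n)$ for quadratic losses and $\kappa_n=o_P(r_n)$ otherwise. Their hypotheses therefore imply those of Corollary 1. If $\delta$ is unknown, the same is true with $A=2\vee\log m$, provided $m\to\infty$ and $R(n)$ is bounded away from zero.

For squared error, averaging predictors reduces the remainder to $\rho$, however large $r_n$ is. Let $\hat\theta(k,l)$ be our criterion evaluated at $(\psi_k+\psi_l)/2$. Let $\hat\alpha$ minimize $\sum_{k,l}\alpha_k\alpha_l\hat\theta(k,l)$ over probability vectors $\alpha$. This is Q-aggregation (Dai, Rigollet and Zhang 2012; Lecué and Rigollet 2014) with the weights $\hat w$. Write $\tilde\theta(\alpha)=E_{S_n}FL(\cdot,\sum_k\alpha_k\psi_k)$.

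**Theorem 2.** *Let $L(X,\psi)=(Z-\psi(W))^2$ with $|Z|\le1$ and $|\psi_k|\le1$. For $\gamma,\varepsilon,x$ as in Theorem 1, with probability at least $1-2e^{-x}$,*
$$\tilde\theta(\hat\alpha)\le\min_k\tilde\theta(k)+cA^2\Big(1+\frac{\varepsilon_n^2}{\varepsilon^2}\Big)\rho .$$

The next theorem shows that the orders $H(r\vee\rho)$, $H(1)$ and $\rho$ are all unimprovable, whatever the shape of $q$.

**Theorem 3.** *Let $q:(0,1)\to[0,1/2]$ be nondecreasing and right continuous. Let $\gamma\in[1,2]$, $\varepsilon>0$, $K\ge2$, $m\ge1$ and $r\in[0,1]$. Define $\rho$ and $H$ from this $q$ with $x=1$.*

*In each case below there are a fixed $\hat G$, $K$ fixed predictors, and a finite family of CAR laws, such that under every law in the family:*

- *$Z=\log T\in\{-1,1\}$, and (A.1) holds with $M=11$;*
- *the quantile function of $\pi$ lies between $q$ and $2q$;*
- *$F\sup_{t\le T}d(\bar G(t\mid X),\hat G(t\mid X))\le\varepsilon^2$;*
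- *the best predictor has excess risk exactly $r$.*

*For any procedure based on $m$ observations, which may know the family, the following holds with probability at least $1/7$ under some law in the family.*

*(i) Squared error, with (A.2) satisfied: the selected predictor has regret at least $H(r\vee\rho)/128$.*

*(ii) Absolute error: the selected predictor has regret at least $H(1)/32$.*

*(iii) Squared error, $r=0$ and $|\psi_k|\le1$: the output, which may be any function of $W$, has excess risk at least $\rho/512$.*

For $r>0$, the ratio in (7) is thus at least $1+\rho/(128r)$ in case (i) and $1+H(1)/(32r)$ in case (ii), with probability at least $1/7$. For fixed $A$, neither condition in Corollary 1 can be weakened in the worst case, by any selector.

Changing $g$ by a bounded factor changes $\rho$ and $H(r\vee\rho)$ by at most that factor. The gap between $q$ and $2q$ therefore affects only constants. For fixed $p$, so does giving the procedure all $n$ observations.

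## 4 Examples

**Fixed end of follow-up.** Suppose a fraction $\eta_n$ of subjects outlives the study and so has $\pi=0$, while the others have $\pi\ge\delta$. Then
$$\eta_n\le\rho\le\eta_n+\lambda/\delta+\varepsilon^2/\delta^\gamma .$$
For quadratic losses, type I censoring is therefore compatible with (7) when $\eta_n=o_P(r_n)$.

**Polynomial tails.** Let $q(u)\asymp u^{1/\beta}$ with $\beta>0$. For $\lambda,\varepsilon\le1$,
$$\rho\asymp\lambda^{\beta/(\beta+1)}+\varepsilon^{2\beta/(\beta+\gamma)} .$$
If $\gamma=1$ and $\varepsilon^2=O(\lambda)$, then $g(u)\asymp\lambda u^{-1/\beta}$, and (2) gives Table 1.

| | Aggregation, $\rho$ | Quadratic loss, $H(r)$ for $r\ge\rho$ | General loss, $H(1)$ |
|---|---|---|---|
| $\beta>1$ | $\lambda^{\beta/(\beta+1)}$ | $\lambda^{1/2}r^{(\beta-1)/(2\beta)}$ | $\lambda^{1/2}$ |
| $\beta=1$ | $\lambda^{1/2}$ | $\{\lambda(1+\log(r/\rho))\}^{1/2}$ | $\{\lambda(1+\log(1/\lambda))\}^{1/2}$ |
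| $\beta<1$ | $\lambda^{\beta/(\beta+1)}$ | $\lambda^{\beta/(\beta+1)}$ | $\lambda^{\beta/(\beta+1)}$ |

Table 1: *Minimax orders of the regret under polynomial tails.*

For $\beta<1$, neither (A.2) nor aggregation improves the order. If $T$ and $C$ are independent exponentials with rates $\beta$ and 1, then $q(u)=u^{1/\beta}$. The exponent $\beta/(\beta+1)$ is then the uncensored fraction.

**The terminal error is not enough.** The last example shows the need both for trimming and for some control of $\hat G$ before $T$.

**Proposition 1.** *Fix $p$ and $A$, and let $\gamma=2$. For each large $n$ there are two fixed predictors, a fixed $\hat G$, and CAR laws of two types, I and II, with the following properties. The log-likelihood loss satisfies (A.1) and (A.2) with fixed $M$. Under each law $r_n\asymp n^{-1/3}$, and the terminal error is $O(\varepsilon(n))$ for a sequence, depending on the type, that gives $\rho_n=O(n^{-2/3})$. Moreover:*

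*(a) For any selector, the ratio in (7) exceeds 2 with probability at least $1/2-o(1)$ under one of these laws.*

*(b) Under law II we have $\pi>1/3$, and $\hat k$ satisfies (7). For the untrimmed IPCW selector, the ratio converges in probability to a constant larger than 8.*

Law II satisfies the hypotheses listed in Theorem 1 of the KLD working paper. Their proof also uses that $\hat\pi>\delta/2$ with probability tending to one, uniformly in $X$. Part (b) shows that the untrimmed selector needs some such additional condition.

## 5 Proofs

**Proof of Corollary 1.** Replacing $x=1$ by a fixed $x>1$ multiplies $g$, $\rho$ and $H(1)^2$ by at most $x$. Case (ii) thus follows from (6), since $x$ is arbitrary.

In case (i), $r_n\le M$ forces $\rho_n\to0$. Fix $x\ge1$ and $\eta\in(0,1)$, and take $v=\rho/\eta^2$, which is at most 1 for large $n$. By (3), $H(v)/v\le\eta$ and $H(v)\le x\rho_n/\eta$. Then (5) bounds the regret divided by $r_n$ by $\eta+o_P(1)$, with probability at least $1-2e^{-x}$. Let $\eta\to0$ and $x\to\infty$. □

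**Proof of Theorem 1.** If $\rho=1$, Theorems 1 and 2 are trivial because the excess losses are bounded. Assume $\rho<1$.

Let $\mathcal E$ be the class of nonnegative random variables $\xi$ with $E\exp(\xi/2)\le2$. By Jensen's inequality $\mathcal E$ is convex. For a given split put $z=Fe/\varepsilon^2$.

Let $D_1,\dots,D_N$, with $N\le K^3$, be functions of $X$ that are determined by the training sample and bounded by 1 in absolute value. Lemma 3 below provides $\xi\in\mathcal E$ such that, for all $k$,
$$|P_m\hat wD_k-FD_k|\le\frac{H(v)}{4v}FD_k^2+c\{H(v)+A^2\rho\}\Big(1+z+\frac{\xi}{m\lambda}\Big). \tag{8}$$
We average over splits. Since $E_{S_n}\xi\in\mathcal E$, Markov's inequality gives $E_{S_n}\xi\le2x\le2m\lambda$ with probability at least $1-2e^{-x}$. On that event, for all $k$,
$$|E_{S_n}(P_m\hat wD_k-FD_k)|\le\frac{H(v)}{4v}E_{S_n}FD_k^2+\Omega(v), \tag{9}$$
where
$$\Omega(v)=c\,(1+\varepsilon_n^2/\varepsilon^2)\{H(v)+A^2\rho\}.$$
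We apply (9) to $D_k=\{L(\cdot,\psi_k)-L(\cdot,\psi_0)\}/M$.

### 5.1 Case I: quadratic loss functions

Put $R_k=\tilde\theta(k)-\theta_{opt}$ and $\eta=H(v)/(4v)$. By (3), $\eta\le1/4$. By (A.2), $E_{S_n}FD_k^2\le R_k/M$. Using $\hat\theta(\hat k)\le\hat\theta(\tilde k)$ and (9) at $\hat k$ and $\tilde k$, we get
$$R_{\hat k}-r_n\le\eta(R_{\hat k}+r_n)+2M\Omega(v).$$
Hence $R_{\hat k}-r_n\le\frac43\{2\eta r_n+2M\Omega(v)\}$, which implies (5).

### 5.2 Case II: general loss functions

Take $v=1$ and use $FD_k^2\le1$. The same comparison bounds the regret by $2M\{H(1)/4+\Omega(1)\}$, which implies (6). □

### 5.3 Lemmas

**Lemma 1.** *We have $g\ge\rho$ on $(0,\rho)$ and $g\le\rho$ on $[\rho,1)$, and (3) and (4) hold. Let $\phi=\rho\wedge(\lambda/\pi+\varepsilon^2/\pi^\gamma)$. Then for $|D|\le1$ and $v\in[\rho,1]$,*
$$F\phi D^2\le H(v)^2\,(1+FD^2/v). \tag{10}$$

**Proof.** The function $g$ is nonincreasing and right continuous. If $u<u'<\rho$, some $u''$ has $u''\wedge g(u'')>u'$, so $g(u)\ge g(u'')>u'$. Letting $u'\uparrow\rho$ gives $g(u)\ge\rho$. If $u>\rho$, then $u\wedge g(u)\le\rho$ forces $g(u)\le\rho$, and right continuity extends this to $u=\rho$. Now (3) follows from (2).

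For (4), fix $\delta$. If $u\ge F(\pi<\delta)$, then $q(u)\ge\delta$ and so $g(u)\le\lambda/\delta+\varepsilon^2/\delta^\gamma$. This gives the first inequality. For the second, take $\delta=q(\rho)$ and use $F(\pi<q(\rho))\le\rho$ and $g(\rho)\le\rho$.

Finally, $\phi$ has the law of $\rho\wedge g(U)$ with $U$ uniform on $(0,1)$. Let $t=H(v)^2/v$ be the mean of the nonincreasing function $\rho\wedge g$ over $(0,v)$. Then $\rho\wedge g\le t$ on $[v,1)$, so $F(\phi-t)_+\le H(v)^2$. Integrating $\phi D^2\le(\phi-t)_++tD^2$ gives (10). □

In the next two lemmas we fix a split and condition on its training sample. Let $q_0=q(\rho)$. By Lemma 1, $q_0>0$ and
$$F(\pi<q_0)\le\rho,\qquad \lambda/q_0\le\rho,\qquad Fe/q_0^\gamma\le\rho z . \tag{11}$$
Let $J$ be the integer with $q_0/4\le2^{-J}<q_0/2$. Define
$$\mathcal G=\{X:\ \pi\ge q_0,\ \ \pi/2\le\hat\pi\le2\pi,\ \text{ no time is gross}\},$$
and let $w^*=\Delta/\hat\pi$ on $\mathcal G$ and $w^*=0$ elsewhere. Note that $\hat\pi>2^{-J}$ on $\mathcal G$. The next lemma says that our weights are close to $w^*$, although $\mathcal G$ is unknown.

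**Lemma 2.** *We have $F(\mathcal G^c)\le\rho(1+4z)$, and for some $\xi\in\mathcal E$,*
$$P_m|\hat w-w^*|\le cA^2\rho\Big(1+z+\frac{\xi}{m\lambda}\Big).$$

**Proof.** *Step 1: a deterministic bound.* By induction from (1),
$$0\le\hat a_j\le a_j,\qquad \sum_{i=l}^j\hat a_i\le8Ab_l\quad(l\le j).$$
In particular $\sum_{j\ge J}\hat a_j\le8Ab_J$.

Call $l<J$ *tight* if $\sum_{i=l}^{J-1}\hat a_i=8Ab_l$. If $j<J$ and $\hat a_j<a_j$, then (1) gives $\sum_{i=l}^j\hat a_i=8Ab_l$ for some $l\le j$. By the last display, this $l$ is tight.

If no index is tight, it follows that $\hat a_j=a_j$ for all $j<J$. Otherwise let $l$ be the smallest tight index. Then $\hat a_j=a_j$ for $j<l$, and so
$$\sum_{j<J}(a_j-\hat a_j)=\sum_{j=l}^{J-1}a_j-8Ab_l .$$

Put $f_0=\Delta I(\hat\pi>2^{-J},\,X\notin\mathcal G)/\hat\pi$, so that $w^*+f_0=\Delta I(\hat\pi>2^{-J})/\hat\pi$. In both cases,
$$P_m|\hat w-w^*|\le8Ab_J+\max_{l<J}\Big(\sum_{j=l}^{J-1}a_j-8Ab_l\Big)_++P_mf_0 . \tag{12}$$

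*Step 2: expectations.* The means of $a_j$ and $b_j$ are
$$\bar a_j=F\Big[\frac\pi{\hat\pi}\,I(2^{-j-1}<\hat\pi\le2^{-j})\Big],\qquad \bar b_j=F\Big[\frac{\bar G(\tau_j\mid X)}{\hat G(\tau_j\mid X)}\,I(\hat\pi\le2^{-j})\Big].$$
If $y>2y'$, then $d(y,y')\ge y^\gamma/4$. If also $y'\ge q_0/4$, then, since $1\le\gamma\le2$,
$$y/y'\le(y/y')^\gamma\le64\,d(y,y')/q_0^\gamma . \tag{13}$$

On $\{\pi\ge q_0\}\setminus\mathcal G$, the two curves differ by a factor larger than 2 at some time counted in $e$. At that time $\bar G\ge\pi\ge q_0$, so $e\ge q_0^\gamma/4$. Markov's inequality and (11) give $F(\mathcal G^c)\le\rho(1+4z)$.

Split $Pf_0$ according to whether $\pi/\hat\pi\le2$. Split $\bar b_J$ according to whether the ratio at $\tau_J$ is at most $A$, and recall that $\{\hat\pi\le2^{-J}\}\subset\mathcal G^c$. Applying (13) and (11) to the large ratios gives
$$Pf_0\le2F(\mathcal G^c)+64\rho z\le72\rho(1+z),\qquad \bar b_J\le AF(\mathcal G^c)+64\rho z\le36A\rho(1+z). \tag{14}$$

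On $\mathcal G$ we have $2\pi/\hat\pi\le4\le4A\,\bar G(\tau_l\mid X)/\hat G(\tau_l\mid X)$. Hence, for every $l<J$,
$$2\sum_{j=l}^{J-1}\bar a_j-4A\bar b_l\le2Pf_0 . \tag{15}$$

*Step 3: fluctuations.* If $E\exp(\chi)\le1$, then $\chi_+\in\mathcal E$, because $\exp(\chi_+/2)\le1+\exp(\chi)$. For $y\in[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. So for any fixed $f$ with $0\le f\le\kappa$,
$$\frac m\kappa(P_mf-2Pf)_+\in\mathcal E,\qquad \frac m\kappa\big(\tfrac12Pf-P_mf\big)_+\in\mathcal E . \tag{16}$$

By (12) and (15),
$$\begin{aligned}P_m|\hat w-w^*|\le{}&16A\bar b_J+4Pf_0+8A(b_J-2\bar b_J)_++(P_mf_0-2Pf_0)_+\\&+\sum_{j<J}(a_j-2\bar a_j)_++8A\sum_{l<J}\big(\tfrac12\bar b_l-b_l\big)_+ .\end{aligned}$$
By (14), the first two terms are at most $cA^2\rho(1+z)$.

The functions averaged in $a_j$, $b_l$ and $P_mf_0$ are bounded by $2^{j+1}$, $2^l$ and $2^J$ respectively. Apply (16), sum the geometric series, and use convexity of $\mathcal E$. The remaining terms then total at most $(16A+3)2^J\xi/m$ for some $\xi\in\mathcal E$. Finally, $2^J\le4/q_0\le4\rho/\lambda$ by (11). □

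**Lemma 3.** *Inequality (8) holds.*

**Proof.** Write $H=H(v)$ and $\kappa_k=1+FD_k^2/v$. We have
$$|P_m\hat wD_k-FD_k|\le P_m|\hat w-w^*|+|Pw^*D_k-FD_k|+|(P_m-P)w^*D_k| .$$
Lemma 2 bounds the first term. For the other two, note that $\phi=\lambda/\pi+\varepsilon^2/\pi^\gamma$ on $\mathcal G$, because $\pi\ge q_0$ there and $g(\rho)\le\rho$.

On $\mathcal G$ we have $(\pi/\hat\pi-1)^2\le4e/\pi^\gamma\le4\phi\,e/\varepsilon^2$. The Cauchy–Schwarz inequality and (10) give
$$|Pw^*D_k-FD_k|\le F(\mathcal G^c)+2H\sqrt{z\kappa_k}\le\rho(1+4z)+H\kappa_k/8+8Hz .$$

Next let $\chi=\pm(w^*D_k-Pw^*D_k)$. By (11), (3) and (10),
$$|\chi|\le4/q_0\le4H/\lambda,\qquad P\chi^2\le4F[I_{\mathcal G}D_k^2/\pi]\le4H^2\kappa_k/\lambda .$$
Take $t=\lambda/(32H)$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$E\exp\{mt(P_m\chi-H\kappa_k/8)\}\le1 .$$
The average of these $2N$ exponentials also has mean at most 1. The positive part of its logarithm is therefore some $\xi'\in\mathcal E$, and for all $k$,
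$$|(P_m-P)w^*D_k|\le\frac{H\kappa_k}8+32H\,\frac{\log(2N)+\xi'}{m\lambda} .$$
Here $\log(2N)\le3m\lambda$. Adding the three bounds and using convexity of $\mathcal E$ proves (8). □

**Remark.** If $q$ and $\varepsilon$ are known, one can use the weights $\Delta I(\hat\pi>2^{-J})/\hat\pi$. Omit gross times from the definitions of $e$ and $\mathcal G$. The distance to $w^*$ is then exactly $P_mf_0$, and the bounds on $F(\mathcal G^c)$ and $Pf_0$ are unchanged. Theorems 1 and 2 therefore hold for these weights with the terminal error in place of $\varepsilon_n$. So the minimax orders are the same under the terminal error, and accuracy before $T$ is needed only for adaptation.

### 5.4 Proof of Theorem 2

Let $\|f\|^2=E_{S_n}Ff^2$ and $\tilde\theta(k,l)=\|Z-(\psi_k+\psi_l)/2\|^2$. Consider the $K^3$ functions
$$D_{klj}=\tfrac14\Big[\big(Z-\tfrac{\psi_k+\psi_l}2\big)^2-\big(Z-\tfrac{\psi_k+\psi_j}2\big)^2\Big].$$
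They satisfy $|D_{klj}|\le|\psi_l-\psi_j|/2\le1$. By (9) with $v=\rho$, with probability at least $1-2e^{-x}$, for all $k,l,j$,
$$\tilde\theta(k,l)-\tilde\theta(k,j)\le\hat\theta(k,l)-\hat\theta(k,j)+\tfrac14\|\psi_l-\psi_j\|^2+4\Omega(\rho). \tag{17}$$

The first order condition at $\hat\alpha$, in the direction of the $j$th vertex of the simplex, is
$$\sum_{k,l}\hat\alpha_k\hat\alpha_l\{\hat\theta(k,l)-\hat\theta(k,j)\}\le0 .$$
Expanding the squares gives the identity
$$\sum_{k,l}\hat\alpha_k\hat\alpha_l\{\tilde\theta(k,l)-\tilde\theta(k,j)\}=\tfrac12\{\tilde\theta(\hat\alpha)-\tilde\theta(j)\}+\tfrac14\sum_l\hat\alpha_l\|\psi_l-\psi_j\|^2 .$$
Multiply (17) by $\hat\alpha_k\hat\alpha_l$ and sum over $k,l$. The norm terms cancel, leaving $\tilde\theta(\hat\alpha)-\tilde\theta(j)\le8\Omega(\rho)$ for every $j$. □

### 5.5 Proof of Theorem 3

We combine Assouad's hypercube with a mixture over random signs. Such mixtures are used for scalar functionals by Robins et al. (2009), Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024).

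*The perturbation.* Take $v=r\vee\rho$ in cases (i) and (iii), and $v=1$ in case (ii). Let
$$s(u)=\frac{\rho\wedge g(u)}{H(v)}\,I(u\le v).$$
Then $0\le s\le1$, $\int s=H(v)$ and $\int s^2/g\le1$.

Let $s_2=s$ on the set where $q>0$ and $\varepsilon^2/q^\gamma>\lambda/q$, and let $s_2=0$ elsewhere. Put $s_1=s-s_2$. On that set $q^\gamma\le2\varepsilon^2/g$, and off it $q\le2\lambda/g$. Therefore
$$\int q\,s_1^2\le2\lambda,\qquad\int q^\gamma s_2^2\le2\varepsilon^2 . \tag{18}$$

*The laws.* Let $\ell=\lfloor\log_2K\rfloor$, and let $N$ be an integer with $m^2/(2N)\le0.04$. The baseline covariate is $W=(U,V)$. A further covariate $O$ is revealed at time $1/5$. The variables $U,V,O$ are independent and uniform on $(0,1)$, $\{1,\dots,\ell\}$ and $\{1,\dots,2N\}$ respectively.

The laws are indexed by $\sigma\in\{\pm1\}^\ell$ and by $\zeta\in\{\pm1\}^{2N}$ with $\zeta_{2i}=-\zeta_{2i-1}$ for all $i$. Let $Z=\log T\in\{\pm1\}$ satisfy
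$$E(Z\mid W,O)=\sigma_V\{s(U)-3\zeta_O\}/8 .$$
Given $(W,O)$, and independently of $Z$, let $C=1/4$ with probability $1-\pi$ and $C=\infty$ otherwise, where
$$\pi=\hat\pi\{1+\zeta_Os_2(U)/3\},\qquad\hat\pi=3q(U)/2 .$$
Set $\hat G=1$ on $[0,1/4]$ and $\hat G=\hat\pi$ afterwards.

Since $T>1/4$, CAR holds. Also $q(U)\le\pi\le2q(U)\le1$. The supremum error equals $d(\pi,\hat\pi)\le q(U)^\gamma s_2(U)^2/4$, whose mean is at most $\varepsilon^2/2$ by (18). The signs $\zeta$ sum to zero, so $E(Z\mid W)=\sigma_Vs(U)/8$.

*Neighbouring laws are hard to distinguish.* Let $\bar P_\sigma$ be the law of one observation averaged over uniform $\zeta$. Under $\bar P_\sigma$, given $(W,O)$, the indicator $\Delta$ has mean $\hat\pi$. Given also $\Delta=1$, the outcome $Z$ has mean $\sigma_Vs_1(U)/8$. This is because $(1+\zeta_Os_2/3)(s-3\zeta_O)$ averages to $s-s_2$.

The Kullback–Leibler divergence between two sign variables with means $y$ and $-y$ is $y\log\frac{1+y}{1-y}$. This is at most $3y^2$ for $0\le y\le1/8$. If $\sigma$ and $\sigma'$ differ in one coordinate, (18) thus gives
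$$m\,\mathrm{KL}(\bar P_\sigma,\bar P_{\sigma'})\le\frac m\ell\int\frac{3q}2\cdot\frac{3s_1^2}{64}\le\frac9{64}\cdot\frac{\log K+1}{\ell}<0.34 ,$$
where we used $\log K+1\le2.4\,\ell$. By Pinsker's inequality, the total variation distance between $\bar P_\sigma^m$ and $\bar P_{\sigma'}^m$ is below $0.42$.

Let $Q_\sigma$ be the law of the whole sample averaged over $\zeta$. The vector $(O_1,\dots,O_m)$ has the same law under $Q_\sigma$ and $\bar P_\sigma^m$. When its entries lie in distinct pairs $\{2i-1,2i\}$, the signs $\zeta_{O_1},\dots,\zeta_{O_m}$ are independent, and the two conditional laws of the sample coincide. Hence $Q_\sigma$ is within $m^2/(2N)\le0.04$ of $\bar P_\sigma^m$ in total variation. Neighbouring $Q_\sigma$ are therefore within $1/2$ of each other.

Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if neighbouring laws are within total variation $t$, any estimator of $\sigma$ has expected Hamming error at least $\ell(1-t)/2$ for some $\sigma$. Let $\mathrm{err}(\hat\sigma)\in[0,1]$ be the fraction of wrong coordinates. For some $(\sigma,\zeta)$ we then have $E\,\mathrm{err}(\hat\sigma)\ge1/4$, and hence
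$$\Pr\{\mathrm{err}(\hat\sigma)\ge1/8\}\ge1/7 . \tag{19}$$

In each case the predictors are indexed by $\omega\in\{\pm1\}^\ell$, with repetitions if $K>2^\ell$. A selector is then an estimator of $\sigma$.

*Case (i).* Let $\psi_\omega(W)=\omega_Vh(U)$, where $h(u)=s(u)/8+I(u\le r)$. Here $\psi_0=\sigma_Vs(U)/8$. Since $|2Z-\psi_\omega-\psi_0|\le13/4$ and $|\psi_\omega-\psi_0|\le5/4$, both (A.1) and (A.2) hold with $M=11$. The excess risk of $\psi_\omega$ is
$$r+\tfrac12\,\mathrm{err}(\omega)\int hs .$$
If $r\ge\rho$, then $\int hs\ge\int s=H(v)$. If $r<\rho$, then $s=1$ on $(0,\rho)$ and $\int hs\ge\rho/8=H(v)/8$. The regret is thus at least $\mathrm{err}(\omega)H(v)/16$, and (19) gives the claim.

*Case (ii).* Let $\psi_\omega(W)=(1+r)\omega_V$, so that $|Z-\psi_\omega|=1+r-Z\omega_V$. All losses lie in $[0,3]$, so (A.1) holds. The conditional median of $Z$ is $\sigma_V$, with risk $1-H(1)/8$. The excess risk of $\psi_\omega$ is $r+\mathrm{err}(\omega)H(1)/4$. Apply (19).

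*Case (iii).* Use the predictors of case (i) with $r=0$. For any estimator $\hat\psi$ of finite risk, let $\hat\sigma_j$ be the sign of $\int_0^\rho\hat\psi(u,j)\,du$, with ties broken arbitrarily. If $\hat\sigma_j\ne\sigma_j$, the Cauchy–Schwarz inequality gives
$$\int_0^\rho\{\hat\psi(u,j)-\sigma_j/8\}^2du\ge\rho/64 .$$
The excess risk is therefore at least $\mathrm{err}(\hat\sigma)\rho/64$. Apply (19). □

### 5.6 Proof of Proposition 1

Let $b=1/\lceil n^{1/3}\rceil$, and let $N$ be a large multiple of $1/b$. A baseline covariate $O$ is uniform on $\{1,\dots,N\}$. Censoring can occur only at time 1. A marker $B\in\{0,1\}$ is revealed at time 2, and $T\in\{3,4\}$.

The parameter is $\Pr(T=4)$, with Bernoulli log-likelihood loss. The predictors are $\psi_1=b/2$ and $\psi_2=4b$. The curve $\hat G$ drops to $1/2$ just after time 1. If $B=1$, it drops further to $b$ just after time 2.

*Laws of type I.* Fix a set $\mathcal I$ of $bN$ values of $O$.

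- If $O\in\mathcal I$, then $(B,T)=(1,4)$ and $\pi=b$.
- Otherwise $B=0$, $\pi=1/2$, and $T=4$ with probability $b/(1-b)$.

Thus $\Pr(T=4)=2b$, and the terminal error is zero. Since $\lambda=O(b^3)$, taking $\varepsilon(n)=b^2$ gives $\rho_n\le\lambda/b+b^2=O(b^2)$. The probabilities of an uncensored observation with $(B,T)=(1,4),(0,4),(0,3)$ are
$$b^2,\qquad b/2,\qquad(1-2b)/2 . \tag{20}$$
Denote their sum by $\pi_0$, so that $\pi_0=1/2+O(b)$.

*Law II.* Let $O$ be independent of all other variables, and let $\pi\equiv\pi_0$. Give $(B,T)$ the probabilities (20) divided by $\pi_0$. Then $\Pr(T=4)=b+O(b^2)$, and
$$F\sup_{t\le T}(\bar G-\hat G)^2\le(\pi_0-1/2)^2+b^2/\pi_0=O(b^2).$$
Taking $\varepsilon(n)=b$ again gives $\rho_n=O(b^2)$.

*Risks.* If $\Pr(T=4)=yb+O(b^2)$, the predictor $y'b$ has excess risk $b\{y\log(y/y')-y+y'\}+O(b^2)$. The coefficients of $b$ for $(\psi_1,\psi_2)$ are $(1.272\ldots,\ 0.613\ldots)$ under type I and $(0.193\ldots,\ 1.613\ldots)$ under law II. The excess losses are bounded and have second moment $O(b)$, so (A.1) and (A.2) hold. For large $n$, the wrong choice gives a ratio above 2 under type I and above 8 under law II.

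*(a)* Draw $\mathcal I$ uniformly, and let $N\to\infty$ with $n$ fixed. The $O_i$ are distinct with probability tending to one. Given distinct $O_i$, the indicators $I(O_i\in\mathcal I)$ converge in total variation to independent Bernoulli($b$) variables, uniformly in the values of the $O_i$. By (20), the mixed law of the observed sample converges in total variation to its law under II.

Choose $N$ so that this distance is at most $1/n$. The oracle differs between the two types. The two error probabilities of any selector therefore sum to at least $1-1/n$, which proves (a).

*(b)* Under law II we have $\varepsilon_n=O(b)$, so Corollary 1 applies to $\hat k$. The untrimmed weighted frequencies of $T=4$ and $T=3$ have means $2b$ and $1-2b$. Their variances are $O(1/m)=o(b^2)$. The untrimmed criterion difference thus equals the type I risk difference up to $o_P(b)$. Hence $\psi_2$ is selected with probability tending to one, and the ratio converges to $1.613\ldots/0.193\ldots>8$. □

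## 6 Discussion

Positivity can be replaced by a comparison between the lower tail of the follow-up probability and the excess risk of the best predictor. The function $H$ makes this comparison exact up to constants, and one set of weights attains it for all bounded losses. The selector is the same for every $\gamma\in[1,2]$, so one may use whichever error measure is most favourable for the censoring estimator at hand.

The results have three limits. First, we assume a bounded excess loss and have not optimized constants. Second, for procedures that use all $n$ observations, the upper and lower bounds match only when $p$ is bounded away from zero. Third, the lower bound concerns procedures whose only nuisance information is $\hat G$. If an accurate model for the outcome given the history is also available, doubly robust criteria can have a smaller nuisance term under positivity (van der Laan and Dudoit 2003; Lan and Syrgkanis 2024). We do not treat that setting here.
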